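# A Short Proof of Superlinear Convergence of a Semi-smooth Newton Method for Regularized State-constrained Navier-Stokes Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

De los Reyes and Kunisch proved local superlinear convergence of a semi-smooth Newton method for Moreau-Yosida regularized state-constrained control of the stationary Navier-Stokes equations in two dimensions. Their theorem concerns a fixed regularization parameter, and assumes that the viscosity is large relative to the state and that the adjoint state is small. We give a short, self-contained proof. An explicit $2\times2$ change of test functions makes the Newton system coercive, so that one application of the Lax-Milgram lemma gives both its solvability and its stability. The argument allows a bound on the adjoint state eight times larger than the original one, and the control may act on any subdomain.

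*Mathematics Subject Classifications:* 35Q35, 49J20, 49M15, 65J15.

*Keywords:* Optimal control, Navier-Stokes equations, state constraints, semi-smooth Newton methods, T-coercivity.

## 1. Introduction

This note is concerned with the semi-smooth Newton method for the penalized flow control problem

$$
\begin{cases}
\min\ \frac12\|y-z_d\|^2+\frac\alpha2\|u\|^2+\frac\gamma2\|\psi(y)\|^2\\
\text{subject to}\\
-\nu\Delta y+(y\cdot\nabla)y+\nabla p=\mathcal Bu &\text{in }\Omega\\
\operatorname{div}y=0&\text{in }\Omega\\
y=g&\text{on }\Gamma,
\end{cases}
\tag{$\mathcal P_\gamma$}
$$

where the norms are those of $\mathbf L^2$, the parameter $\gamma>0$ is fixed, and

$$\psi(y):=\max(0,y-y_b)+\min(0,y-y_a)$$

measures the violation of the componentwise bounds $y_a\le y\le y_b$.

For linear state equations this approach is due to Ito and Kunisch [10]; see [3, Chap. 33] for a textbook account. Convergence proofs usually follow the scheme of [9], [13], which asks for Newton differentiability and for a uniform bound on the inverses of the derivatives. Semi-smooth Newton methods for the Navier-Stokes equations with other constraints or controls are treated in [4], [6], [7].

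Problem $(\mathcal P_\gamma)$ was analyzed by de los Reyes and Kunisch [5]. Their main result, [5, Theorem 4.2], gives local superlinear convergence when the viscosity dominates the convective term at the solution and the adjoint state is small. To solve a Newton step, they identify it with the optimality system of an auxiliary linear-quadratic problem. This calls for Lagrange multipliers and a second-order condition, for which they refer to [4]. The error is then bounded by a separate chain of energy estimates.

Here we prove the same theorem, with a weaker smallness condition, from two observations. First, if $e$ and $\ell$ denote the state and adjoint unknowns of the Newton system, then testing with $(te-\ell,\ e+\varepsilon\ell)$, for suitable numbers $t$ and $\varepsilon$, makes the system coercive, whatever the active sets are. Second, the right-hand side of the error system is small compared with the previous error in the state alone. The proof uses no auxiliary control problem, control-to-state map, second-order condition or theorem on Newton differentiability. Its tools are the Lax-Milgram lemma, Sobolev embeddings and $\mathbf H^2$-regularity for the Stokes equations.

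The ingredients have precedents. Making an indefinite form coercive by an isomorphism of the test space is known as T-coercivity [1], [2]. Test functions that mix state and adjoint are used for convex linear-quadratic control problems in [11] and in [8, Sect. 2], which is the closest work we know. In our case the Hessian of the Lagrangian with respect to the state may be indefinite, and $t$ is chosen to absorb its negative part. The cancellation produced by the pair $(-\ell,e)$ already appears in [5]. Our estimate for $\psi$ is the elementary $L^\infty$-to-$L^2$ case of the Newton differentiability of the *max* function [9], [13].

Section 2 fixes the notation and recalls the optimality system. Section 3 contains the algorithm, the coercivity lemma and the convergence theorem.

## 2. Problem Statement and Optimality System

Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^2$ boundary $\Gamma$, and let $\tilde\Omega\subset\Omega$ be a subdomain. The operator $\mathcal B:\mathbf L^2(\tilde\Omega)\to\mathbf L^2(\Omega)$ is the extension by zero, so its adjoint $\mathcal B^\star$ is the restriction. The data are $\nu,\alpha,\gamma>0$, a target $z_d\in\mathbf L^2(\Omega)$, boundary values $g\in\mathbf H^{3/2}(\Gamma)$ with zero flux, and bounds $y_a\le y_b$ in $\mathbf L^\infty(\Omega)$. For pointwise operations we regard a vector field as a scalar function on $\Omega\times\{1,2\}$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $\mathbf L^2$ product and norm.

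The space $V=\{v\in\mathbf H^1_0(\Omega):\operatorname{div}v=0\}$ carries the norm $\|v\|_V=\|\nabla v\|$, and $\kappa$ is the Poincaré constant, so that $\|v\|\le\kappa\|v\|_V$. The space $\mathcal W=\mathbf H^2(\Omega)\cap V$ carries the $\mathbf H^2$-norm. With $c(v,w,z)=((v\cdot\nabla)w,z)$ we set

$$
\mathcal N:=\sup_{v,w,z\in V}\frac{|c(v,w,z)|}{\|v\|_V\|w\|_V\|z\|_V},\qquad
\mathcal M(y):=\sup_{v\in V}\frac{|c(v,y,v)|}{\|v\|_V^2},
$$

and

$$
\tilde c(v,w,z):=c(v,w,z)+c(w,v,z),\qquad A_y(v,w):=\nu(\nabla v,\nabla w)+\tilde c(y,v,w).
$$

Three classical facts will be used (see [12, Chap. I, Sect. 2 and Chap. II, Sect. 1]).

**(F1)** If $y\in\mathbf H^1(\Omega)$ is divergence free and $v\in V$, then $c(y,v,v)=0$.

**(F2)** By the Sobolev embeddings and Hölder's inequality, for $v\in\mathbf H^2(\Omega)$ and $w\in\mathbf H^1(\Omega)$,

$$\|v\|_{\mathbf L^\infty}\le C_0\|v\|_{\mathbf H^2},\qquad \|(v\cdot\nabla)w\|+\|(w\cdot\nabla)v\|\le C\|v\|_{\mathbf H^2}\|w\|_{\mathbf H^1}.$$

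**(F3)** If $w\in V$ and $f\in\mathbf L^2(\Omega)$ satisfy $\nu(\nabla w,\nabla v)=(f,v)$ for all $v\in V$, then $w\in\mathcal W$ and $\|w\|_{\mathcal W}\le C\|f\|$.

As in [5], we fix a solution $(y_\gamma,u_\gamma,\lambda_\gamma,\mu_\gamma)$ of the optimality system of $(\mathcal P_\gamma)$. Thus $y_\gamma\in\mathbf H^2(\Omega)$ is divergence free with trace $g$, the adjoint state $\lambda_\gamma$ belongs to $V$, and for all $v,w\in V$

$$
\begin{aligned}
\nu(\nabla y_\gamma,\nabla v)+c(y_\gamma,y_\gamma,v)&=(\mathcal Bu_\gamma,v),\\
A_{y_\gamma}(w,\lambda_\gamma)&=(z_d-y_\gamma-\mu_\gamma,w),\\
\alpha u_\gamma=\mathcal B^\star\lambda_\gamma,\qquad \mu_\gamma&=\gamma\psi(y_\gamma).
\end{aligned}
\tag{1}
$$

This is the weak form of [5, (24)–(27)]. Our hypothesis on this solution is

$$
\nu>\mathcal M(y_\gamma)\qquad\text{and}\qquad
\mathcal N\|\lambda_\gamma\|_V<\frac{\alpha\,(\nu-\mathcal M(y_\gamma))^2}{2\kappa^2}.
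\tag{2}
$$

The hypothesis of [5, Theorem 4.2] is the same with $16\kappa^2$ in place of $2\kappa^2$, and therefore implies (2).

## 3. Semi-smooth Newton Method

### 3.1. The algorithm

Each step linearizes (1) at the current iterate, with the active sets frozen.

**Algorithm 3.1:** (1) *Choose $y_0\in y_\gamma+\mathcal W$, that is, a divergence free $\mathbf H^2$-field with trace $g$, and $\lambda_0\in V$. Set $n=0$.*

(2) *Let $\chi_n$ be the characteristic function of $\{y_n\ge y_b\}\cup\{y_n\le y_a\}$. Find $y_{n+1}\in y_\gamma+V$, $\lambda_{n+1}\in V$, $u_{n+1}$ and $\mu_{n+1}$ such that, for all $v,w\in V$,*

$$
\begin{aligned}
A_{y_n}(y_{n+1},v)&=(\mathcal Bu_{n+1},v)+c(y_n,y_n,v),\\
A_{y_n}(w,\lambda_{n+1})+\tilde c(y_{n+1}-y_n,w,\lambda_n)&=(z_d-y_{n+1}-\mu_{n+1},w),\\
\alpha u_{n+1}=\mathcal B^\star\lambda_{n+1},\qquad
\mu_{n+1}&=\gamma\big(\psi(y_n)+\chi_n(y_{n+1}-y_n)\big).
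\end{aligned}
\tag{3}
$$

*Increase $n$ by one and repeat.*

This is [5, Algorithm 4.1] in weak form, with the pressures eliminated as usual. Indeed, $(-(y\cdot\nabla)\lambda+(\nabla y)^T\lambda,w)=\tilde c(y,w,\lambda)$ for divergence free $y$. Moreover, $\mu_{n+1}$ equals $\gamma(y_{n+1}-y_b)$ on $\{y_n\ge y_b\}$, equals $\gamma(y_{n+1}-y_a)$ on $\{y_n\le y_a\}$, and vanishes elsewhere.

### 3.2. Coercivity of the linearized system

Given $y$, $\lambda$ and a measurable function $0\le\chi\le1$, put

$$Q(v,w):=\tilde c(v,w,\lambda)+((1+\gamma\chi)v,w).$$

We look for $(e,\ell)\in V\times V$ such that, for all $v,w\in V$,

$$
\begin{aligned}
A_y(e,v)-\alpha^{-1}(\mathcal B^\star\ell,\mathcal B^\star v)&=(f,v),\\
A_y(w,\ell)+Q(e,w)&=\langle h,w\rangle.
\end{aligned}
\tag{4}
$$

**Lemma 3.2:** *Assume (2). There are $\delta_0,C>0$ with the following property. Let $y\in y_\gamma+\mathcal W$ and $\lambda\in V$ satisfy $\|y-y_\gamma\|_{\mathcal W}+\|\lambda-\lambda_\gamma\|_V\le\delta_0$, and let $0\le\chi\le1$. Then, for all $f\in\mathbf L^2(\Omega)$ and $h\in V'$, system (4) has exactly one solution. Moreover, $e\in\mathcal W$ and*

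$$\|e\|_{\mathcal W}+\|\ell\|_V\le C(\|f\|+\|h\|_{V'}).\tag{5}$$

*Proof:* By (2) we can fix $0<m<\nu-\mathcal M(y_\gamma)$ and $\Lambda>\mathcal N\|\lambda_\gamma\|_V$ such that

$$\beta:=\alpha m^2/\kappa^2-2\Lambda>0.$$

For small $\delta_0$, (F1) and $\chi\ge0$ give, for all $v\in V$,

$$
\begin{aligned}
A_y(v,v)&\ge\big(\nu-\mathcal M(y_\gamma)-\mathcal N\|y-y_\gamma\|_V\big)\|v\|_V^2\ge m\|v\|_V^2,\\
Q(v,v)&\ge-2\mathcal N\|\lambda\|_V\|v\|_V^2\ge-2\Lambda\|v\|_V^2.
\end{aligned}
$$

Both forms are bounded on $V\times V$ by a constant $K$ independent of $(y,\lambda,\chi)$. Define

$$
T(e,\ell):=(te-\ell,\ e+\varepsilon\ell),\qquad t:=\frac{2\alpha m}{\kappa^2},\qquad\varepsilon:=\frac{\beta m}{K^2}.
$$

Its determinant is $1+t\varepsilon>0$, so $T$ is an isomorphism of $V\times V$.

Let $\Phi((e,\ell),(v,w))$ be the sum of the two left-hand sides of (4). For $(v,w)=T(e,\ell)$ the two terms $\mp A_y(e,\ell)$ cancel, which leaves

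$$
\Phi\big((e,\ell),T(e,\ell)\big)=tA_y(e,e)+\tfrac1\alpha\big(\mathcal B^\star\ell,\mathcal B^\star(\ell-te)\big)+Q(e,e)+\varepsilon A_y(\ell,\ell)+\varepsilon Q(e,\ell).
$$

Completing the square shows that the second term is at least $-\frac{t^2}{4\alpha}\|\mathcal B^\star e\|^2\ge-\frac{t^2\kappa^2}{4\alpha}\|e\|_V^2$. Since $tm-\frac{t^2\kappa^2}{4\alpha}-2\Lambda=\beta$ and $(\varepsilon K)^2=\beta\,\varepsilon m$, we obtain

$$
\begin{aligned}
\Phi\big((e,\ell),T(e,\ell)\big)&\ge\beta\|e\|_V^2+\varepsilon m\|\ell\|_V^2-\varepsilon K\|e\|_V\|\ell\|_V\\
&\ge\frac\beta2\|e\|_V^2+\frac{\varepsilon m}2\|\ell\|_V^2.
\end{aligned}
$$

Because $T$ is bijective, replacing the test pair $(v,w)$ by $T(v,w)$ gives a problem equivalent to (4). Its form $\Phi(\cdot,T\,\cdot)$ is bounded and coercive. The Lax-Milgram lemma therefore yields a unique solution, with $\|e\|_V+\|\ell\|_V\le C(\|f\|+\|h\|_{V'})$.

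Finally, the first line of (4) is a Stokes equation for $e$ with the force

$$f+\alpha^{-1}\mathcal B\mathcal B^\star\ell-(y\cdot\nabla)e-(e\cdot\nabla)y.$$

By (F2), its $\mathbf L^2$-norm is at most $C(\|f\|+\|\ell\|_V+\|e\|_V)$. Now (F3) gives (5). □

### 3.3. Local superlinear convergence

The following theorem contains [5, Theorem 4.2].

**Theorem 3.3:** *Assume (2). If $\|y_0-y_\gamma\|_{\mathcal W}$ and $\|\lambda_0-\lambda_\gamma\|_V$ are sufficiently small, then every step of Algorithm 3.1 has a unique solution, and*

$$
\|y_{n+1}-y_\gamma\|_{\mathcal W}+\|u_{n+1}-u_\gamma\|+\|\lambda_{n+1}-\lambda_\gamma\|_V+\|\mu_{n+1}-\mu_\gamma\|\le\eta_n\|y_n-y_\gamma\|_{\mathcal W},
\tag{6}
$$

*where $\eta_n\le\frac12$ and $\eta_n\to0$. In particular, $(y_n,u_n,\lambda_n,\mu_n)$ converges superlinearly to $(y_\gamma,u_\gamma,\lambda_\gamma,\mu_\gamma)$ in the norm of $\mathcal W\times\mathbf L^2\times\mathbf L^2\times\mathbf L^2$, and also in that of $\mathcal W\times\mathbf L^2\times V\times\mathbf L^2$.*

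*Proof:* Write $e_n=y_n-y_\gamma$, $\ell_n=\lambda_n-\lambda_\gamma$ and $d_n=\|e_n\|_{\mathcal W}+\|\ell_n\|_V$, and suppose that $d_n\le\delta_0$. Since $c$ is trilinear, the first two lines of (1) can be written as

$$
\begin{aligned}
A_{y_n}(y_\gamma,v)&=(\mathcal Bu_\gamma,v)+c(y_n,y_n,v)-c(e_n,e_n,v),\\
A_{y_n}(w,\lambda_\gamma)+\tilde c(y_\gamma-y_n,w,\lambda_n)&=(z_d-y_\gamma-\mu_\gamma,w)-\tilde c(e_n,w,\ell_n).
\end{aligned}
$$

Put $r_n:=\psi(y_n)-\psi(y_\gamma)-\chi_ne_n$. Subtracting (1) from (3), we see that (3) is equivalent to the relations

$$
u_{n+1}-u_\gamma=\alpha^{-1}\mathcal B^\star\ell_{n+1},\qquad\mu_{n+1}-\mu_\gamma=\gamma(\chi_ne_{n+1}+r_n),
\tag{7}
$$

together with system (4) for $(e_{n+1},\ell_{n+1})$, where $(y,\lambda,\chi)=(y_n,\lambda_n,\chi_n)$ and

$$
f=(e_n\cdot\nabla)e_n,\qquad\langle h,w\rangle=\tilde c(e_n,w,\ell_n)-\gamma(r_n,w).
$$

By Lemma 3.2 the step is uniquely solvable and $e_{n+1}\in\mathcal W$. By (F2) and the definition of $\mathcal N$,

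$$\|f\|+\|h\|_{V'}\le C\big(d_n\|e_n\|_{\mathcal W}+\|r_n\|\big).\tag{8}$$

To estimate $r_n$, fix a point of $\Omega\times\{1,2\}$. There $\psi$ is continuous and has slopes $1,0,1$ on the intervals $(-\infty,y_a]$, $[y_a,y_b]$, $[y_b,\infty)$. Hence $\psi(y_n)-\psi(y_\gamma)=se_n$ with $s\in[0,1]$, and so $|r_n|\le|e_n|$. The value $y_n$ lies in one of these closed intervals on which the slope is $\chi_n$. If $y_\gamma$ lies in the same interval, then $r_n=0$. If not, an endpoint of that interval, different from $y_\gamma$, lies between $y_\gamma$ and $y_n$. Since $|e_n|\le C_0d_n$, it follows that $r_n$ vanishes outside $D(C_0d_n)$, where

$$D(\tau):=\{0<|y_\gamma-y_a|\le\tau\}\cup\{0<|y_\gamma-y_b|\le\tau\}.$$

Denoting the measure of this set by $|D(\tau)|$, we conclude that

$$\|r_n\|\le C_0\,|D(C_0d_n)|^{1/2}\,\|e_n\|_{\mathcal W}.\tag{9}$$

Combining (5) and (7)–(9) gives (6) with $\eta_n=\eta(d_n)$, where

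$$\eta(d):=C\big(d+|D(C_0d)|^{1/2}\big)\tag{10}$$

and $C$ does not depend on $n$. The sets $D(\tau)$ have finite measure and decrease to the empty set as $\tau\downarrow0$. Hence $\eta$ is nondecreasing and $\eta(d)\to0$ as $d\to0$.

Choose $0<\delta\le\delta_0$ with $\eta(\delta)\le\frac12$. If $d_n\le\delta$, then (6) gives $d_{n+1}\le\frac12d_n$. By induction, $d_0\le\delta$ implies that all steps are defined and that $d_n\le2^{-n}\delta$. Thus $\eta_n\le\frac12$ and $\eta_n\to0$.

In either of the two product norms, the error at step $n+1$ is at most $\max(1,\kappa)$ times the left-hand side of (6), while the error at step $n$ is at least $\|e_n\|_{\mathcal W}$. This proves superlinear convergence in both norms. □

**Remark 3.4:** *Estimate (6) controls the adjoint error in $V$ on all of $\Omega$, which is what keeps the iterates in the neighborhood required by Lemma 3.2. In [5] the adjoint error is bounded in $\mathbf L^2$ through the relation $\alpha u=\mathcal B^\star\lambda$, which gives information only on $\tilde\Omega$. The term $\varepsilon\ell$ in $T$ supplies the remaining bound.*

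**Remark 3.5:** *No strict complementarity is used, because $D(\tau)$ contains no point at which the nearby bound is attained exactly. If, in addition to (2), $|D(\tau)|=O(\tau^\rho)$ for some $0<\rho\le2$, then (6) and (10) give $d_{n+1}\le Cd_n^{1+\rho/2}$. Rates under measure conditions of this type go back to [13]. The constants and the radius $\delta$ depend on $\gamma$, and no uniformity as $\gamma\to\infty$ is claimed.*
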